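# Arbitrary Plausibility Measures and Almost-Sure Default Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman and Halpern showed that if the KLM properties are sound for a class of plausibility structures, then their completeness is almost inevitable. Soundness, however, rests on an axiom, A2, that even probability violates. We show that soundness is almost inevitable too. Fix any plausibility measure on a finite set of worlds, and interpret the primitive propositions at random according to Carnap's measure with parameter $\lambda$. Each instance of AND and of cautious monotonicity then fails with probability at most $2\lambda^2/3$. So does each instance of OR, if the null sets are closed under union. Under that proviso, the inferences from finite knowledge bases whose worst-case failure probability vanishes with $\lambda$ are exactly those of system **P**. We also characterize the almost-sure logic of Boolean combinations of defaults. Finally, we ask how many distinctions a language can draw while preserving A2. Every plausibility measure on $N$ worlds satisfies A2 on some partition into $\Omega(\log N)$ cells, and this order is optimal. For random partitions chosen without knowing the measure, there is a sharp threshold at $\ln N/\ln\ln N$ cells.

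## 1. Introduction

Many semantics for defaults lead to the same rules of inference, the KLM properties [Kraus et al. 1990]. Friedman and Halpern [2001], henceforth FH, explained the coincidence using *plausibility measures*, which are monotone maps from events to a partial order. Their explanation has two halves. The KLM properties are sound exactly for *qualitative* measures, and they are complete for every *rich* class of such measures. Richness is a weak requirement. Being qualitative is not. Its main ingredient, axiom A2, is the AND rule restated, and it fails for the uniform probability on three worlds.

But an agent need not have a formula for every set of worlds, and only the definable sets matter for its defaults. This suggests a question about soundness. *If the plausibility measure is arbitrary, how likely is it to be qualitative on the sets that a language defines, and how many distinctions can such a language draw?*

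We answer both parts for finite sets of worlds. For the first, we draw the interpretation of the language from Carnap's [1952] continuum of measures. Small values of its parameter $\lambda$ express ignorance of the order of magnitude of each proposition's extension. We show that an instance of A2 fails with probability at most $2\lambda^2/3$, whatever the measure, the number of worlds, and the number of propositions. Roughly speaking, a monotone comparison changes its outcome at only one scale, and a violation of A2 requires three sets to meet at that scale. Provided that null sets are closed under union, it follows that the KLM properties generate exactly the inferences that are almost surely safe for all plausibility measures.

For the second part, we prove a Ramsey theorem with exponential bounds. Every plausibility measure on $N$ worlds satisfies A2 on some partition with at least $\frac18\log_2N$ cells, and some measures allow only $O(\log N)$. In two variants we determine the leading constant. If the partition must be chosen at random without knowing the measure, the threshold is $\ln N/\ln\ln N$. If it must serve $r$ given measures at once, the answer is asymptotic to $\ln N/\ln r$ as $r$ and this ratio both grow.

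Section 2 recalls the framework and discusses earlier work. Section 3 proves almost-sure soundness and completeness. Section 4 describes what a typical interpretation does to a measure, and applies this to conditional logic without nesting. Section 5 treats the size of partitions, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Plausibility Measures and Defaults: A Review

Throughout, $W$ is a finite nonempty set of $N$ worlds. A *plausibility measure* $\mathrm{Pl}$ maps the subsets of $W$ to a partial order with least element $\bot=\mathrm{Pl}(\emptyset)$ and greatest element $\top=\mathrm{Pl}(W)$, and satisfies

**A1.** If $A\subseteq B$, then $\mathrm{Pl}(A)\le\mathrm{Pl}(B)$.

We assume that $\bot\ne\top$. A set is *null* if its plausibility is $\bot$, and $\mathrm{Pl}$ is *regular* if only $\emptyset$ is null. We write $A\succ B$ if $A$ and $B$ are disjoint and $\mathrm{Pl}(A)>\mathrm{Pl}(B)$. The measure is *qualitative* if it also satisfies

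**A2.** If $A,B,C$ are pairwise disjoint, $A\cup B\succ C$, and $A\cup C\succ B$, then $A\succ B\cup C$.

**A3.** The union of two null sets is null.

A triple $(A,B,C)$ for which A2 fails is a *violation*. Its three sets are necessarily nonempty. A3 holds for all probability measures and all regular measures.

Given a finite set $V$ of *labels* and a map $\pi:W\to V$, the *coarsening* $\mathrm{Pl}_\pi$ is the measure $X\mapsto\mathrm{Pl}(\pi^{-1}X)$ on $V$. The sets $\pi^{-1}\{v\}$ are its *cells*. Coarsening preserves A2 and A3.

Fix a finite nonempty set $\Phi$ of primitive propositions, with classical logic. When $V$ is the set of truth assignments to $\Phi$, we call $\pi$ an *interpretation* and write $[\![\phi]\!]$ for the set of worlds satisfying $\phi$. The default $\phi\to\psi$ is true in $(W,\mathrm{Pl},\pi)$ if $[\![\phi]\!]$ is null or $[\![\phi\wedge\psi]\!]\succ[\![\phi\wedge\neg\psi]\!]$. System **P** consists of left logical equivalence, right weakening, and reflexivity, which hold in every structure [FH, Theorem 5.2], together with three more rules:

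- **AND.** From $\phi\to\psi_1$ and $\phi\to\psi_2$ infer $\phi\to\psi_1\wedge\psi_2$.
- **CM.** From $\phi\to\psi_1$ and $\phi\to\psi_2$ infer $\phi\wedge\psi_1\to\psi_2$.
- **OR.** From $\phi_1\to\psi$ and $\phi_2\to\psi$ infer $\phi_1\vee\phi_2\to\psi$.

We use the following form of completeness [Lehmann and Magidor 1992; FH, proof of Theorem 5.8]. If $\Delta$ is finite and $\Delta\nvdash_{\mathbf P}d$, then some nonempty sequence of distinct truth assignments satisfies $\Delta$ but not $d$. Here a sequence satisfies $\phi\to\psi$ if its first member satisfying $\phi$, if there is one, satisfies $\psi$.

The closest earlier work concerns probability. Snow [1999] and Benferhat et al. [1999] showed that the KLM properties hold for *big-stepped* probabilities, in which each atom outweighs all lighter atoms together. Dubois et al. [2004] studied confidence orderings whose accepted beliefs are deductively closed. Leitgeb [2014] stressed that the compatibility of logic and probability depends on the partition of the worlds. Bamber [2000] obtained a default logic by choosing the probability measure at random. Johnson and Parikh [2008] showed that probabilistic conditionals are usually monotonic. We fix a measure subject only to A1 and randomize the language, and we know of no earlier result of this kind.

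Our use of a monotone coupling to locate a threshold comes from the theory of random sets [Bollobás and Thomason 1987]. The deletion and averaging arguments of Section 5 are standard tools of the probabilistic method.

## 3. Default Entailment under Random Interpretations

Let $|V|=n\ge2$ and $\lambda>0$. *Carnap's measure* $\Pr_\lambda$ on maps $\pi:W\to V$ labels the worlds one at a time. If $k$ worlds have been labeled and $k_v$ of them received $v$, the next receives $v$ with probability $(k_v+\lambda/n)/(k+\lambda)$. The plausibility measure is always fixed before $\pi$ is drawn.

**Theorem 3.1.** *Let $\mathrm{Pl}$ be any plausibility measure on $W$.*

*(a) For any pairwise disjoint $X,Y,Z\subseteq V$, the probability that $(X,Y,Z)$ is a violation for $\mathrm{Pl}_\pi$ is at most $2\lambda^2/3$.*

*(b) For any instance of AND or CM, the probability that its premises are true and its conclusion false is at most $2\lambda^2/3$. If $\mathrm{Pl}$ satisfies A3, the same holds for OR.*

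*Proof.* See Appendix A.1. ∎

The exponent 2 cannot be improved. Let $\mathrm{Pl}$ be the uniform probability, and consider the inference from $p\vee q\to p$ and $p\vee q\to q$ to $p\vee q\to p\wedge q$. As $N\to\infty$, the relative sizes of the three relevant sets converge to a Dirichlet vector with parameters $(s,s,s)$, where $s=\lambda/4$. The inference fails when all three coordinates are below $1/2$. For $s\le1$, this has probability at least $\Gamma(3s)/(8\Gamma(s)^3)$, which is asymptotic to $\lambda^2/384$ as $\lambda\to0$.

The choice of distribution matters. If all interpretations are equally likely, this same inference fails with probability tending to 1. The assumption A3 matters as well. If every proper subset of $W$ is null, OR fails on $p\to\mathit{false}$ and $\neg p\to\mathit{false}$ whenever $p$ is neither true everywhere nor false everywhere.

**Definition 3.2.** A *sentence* is a Boolean combination of defaults. For a sentence $\theta$, let $\mathrm{err}_\lambda(\theta)$ be the supremum of $\Pr_\lambda(\theta\text{ is false in }(W,\mathrm{Pl},\pi))$ over all finite $W$ and all $\mathrm{Pl}$ satisfying A3. We say that $\theta$ is *almost valid* if $\mathrm{err}_\lambda(\theta)\to0$ as $\lambda\to0$.

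**Theorem 3.3.** *Let $\Delta$ be a finite set of defaults, let $d$ be a default, and let $\theta$ be $\bigwedge\Delta\Rightarrow d$.*

*(a) If $d$ has a derivation from $\Delta$ in system **P** with $k$ uses of AND, CM, and OR, then $\mathrm{err}_\lambda(\theta)\le2k\lambda^2/3$.*

*(b) If $\Delta\nvdash_{\mathbf P}d$, then $\liminf_{\lambda\to0}\mathrm{err}_\lambda(\theta)>0$, even if only uniform probability measures are allowed.*

*Thus $\theta$ is almost valid if and only if $\Delta\vdash_{\mathbf P}d$.*

*Proof.* See Appendix A.1. ∎

Part (b) shows that the randomization does not make the structures degenerate. It enforces the KLM properties and no other inferences between defaults.

## 4. Conditional Logic

Negated defaults can detect more of the structure of a typical coarsening. To describe that structure, identify $V$ with $\{0,\dots,n-1\}$. For a nonempty proper subset $X$, put
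$$\kappa(X)=\min X,\qquad \tau(X)=\kappa(V\setminus X)-\kappa(X).$$
Thus $\tau$ is Spohn's [2012] two-sided rank. If $X$ and $Y$ are disjoint and nonempty, then $\tau(X)>\tau(Y)$ exactly when $\kappa(X)<\kappa(Y)$.

**Definition 4.1.** A plausibility measure on $V$ is *graded* if, for some such identification, the following hold whenever $X\succ Y$ and $Y\neq\emptyset$.

**G1.** $\tau(X)>\tau(Y)$.

**G2.** $X'\succ Y'$ for all disjoint nonempty $X',Y'$ with $\tau(X')\ge\tau(X)$ and $\tau(Y')\le\tau(Y)$.

A graded measure compares two-sided ranks, but may overlook differences below a varying threshold, much as a semiorder does [Luce 1956].

**Theorem 4.2.** *Graded measures satisfy A2. For each $n=|V|$ there is a constant $C_n$ such that, for every $W$ and every $\mathrm{Pl}$, the coarsening $\mathrm{Pl}_\pi$ is graded with probability at least $1-C_n\lambda$.*

*Proof.* See Appendix A.2. ∎

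A *graded structure* is a nonempty set of truth assignments carrying a regular graded measure.

**Theorem 4.3.** *A sentence is almost valid if and only if it is true in every graded structure. For any other sentence $\theta$, we have $\liminf_{\lambda\to0}\mathrm{err}_\lambda(\theta)>0$.*

*Proof.* See Appendix A.2. ∎

We can now locate this logic among those of FH. Burgess's system **C** is sound for qualitative measures [FH, Theorem 8.2]. Let C5 be the axiom of rational monotonicity,
$$(\phi\to\psi)\wedge\neg(\phi\to\neg\xi)\Rightarrow(\phi\wedge\xi\to\psi),$$
and let C6 be $\neg(\mathit{true}\to\mathit{false})$. Then **C**+C5+C6 is sound and complete for $\kappa$-rankings [FH, Theorem 8.6].

**Corollary 4.4.** *If $|\Phi|\ge2$, the set of almost valid sentences lies strictly between the sentences provable in **C**+C6 and those provable in **C**+C5+C6.*

*Proof.* Graded structures are qualitative and satisfy C6, which gives the first inclusion. A $\kappa$-ranking of truth assignments becomes a graded structure if we discard those of infinite rank and number the rest by rank, breaking ties arbitrarily. This gives the second.

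For mutually exclusive formulas, $[\![\phi]\!]\succ[\![\psi]\!]$ is expressed by $\neg(\phi\to\mathit{false})\wedge(\phi\vee\psi\to\phi)$. In a graded structure, for pairwise disjoint sets,
$$X_1\succ X_2\text{ and }X_3\succ X_4\quad\text{imply}\quad X_1\succ X_4\text{ or }X_3\succ X_2.$$
Indeed, this is immediate if $X_2$ or $X_4$ is empty, and otherwise follows from G2 by comparing $\tau(X_1)$ with $\tau(X_3)$. It fails in the preferential structure made of two unrelated two-element chains. So the first inclusion is strict.

Finally, consider the example of [FH, Proposition 6.1] on $\{a,b,c\}$, in which $\{a,b\}\succ\{c\}$ is the only comparison between nonempty disjoint sets. It is graded in the order $a,b,c$. It falsifies C5 with $\phi=\mathit{true}$, $\psi=\neg c$, and $\xi=\neg b$. ∎

So the KLM properties are almost inevitable, while rational monotonicity is not.

## 5. The Size of Qualitative Coarsenings

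We now let the number of cells grow with $N$. We require the cells to be nonempty, so that they represent real distinctions, and we allow any distribution on partitions. Let $f(n,N)$ be the infimum, over distributions on surjections $\pi$ from $N$ worlds onto $n$ labels, of
$$\sup_{\mathrm{Pl}}\ \Pr(\mathrm{Pl}_\pi\text{ violates A2}).$$

**Theorem 5.1.** *Let $N\to\infty$.*

*(a) If $2\le n\le\ln N/\ln\ln N$, then $f(n,N)=O(1/\ln\ln N)$.*

*(b) If $\epsilon>0$ is fixed and $(1+\epsilon)\ln N/\ln\ln N\le n\le N$, then $f(n,N)\to1$. This holds even for regular real-valued measures that depend only on cardinality.*

*Proof.* See Appendix A.3. ∎

One can do better if the measures are known. Let $Q_r(N)$ be the largest $n$ such that any $r$ plausibility measures on $N$ worlds all satisfy A2 on some common partition into $n$ nonempty cells. That $Q_r(N)$ tends to infinity with $N$ can be derived from the theorem of Graham and Rothschild [1971], but the known bounds for that theorem are far larger than exponential.

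**Theorem 5.2.**

*(a) For all $N$, we have $\frac18\log_2N\le Q_1(N)\le\log_{1+\sqrt2}N+2$.*

*(b) If $r\to\infty$ and $\ln N/\ln r\to\infty$, then $Q_r(N)=(1+o(1))\ln N/\ln r$.*

*Proof.* See Appendix A.3. ∎

For measures satisfying A3, the coarsenings obtained are qualitative, so every KLM rule holds on them without exception.

It is instructive to compare probability. Sort the worlds by increasing probability and form groups of $1,2,4,\dots$ worlds, adding any remainder to the last group. Each non-null group outweighs all earlier groups together, so we obtain a qualitative coarsening with $\lfloor\log_2(N+1)\rfloor$ cells. By part (a), arbitrary plausibility measures can be harder to make qualitative than probabilities, but only by a constant factor in the number of cells.

## 6. Conclusions

On finite sets of worlds, A2 need not be viewed only as a restriction on the measure. It is also what monotonicity alone produces when the events being compared have unrelated orders of magnitude. Together with A3, this accounts for the soundness of the KLM properties, as richness accounts for their completeness.

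We have not determined the constant in Theorem 5.2(a), and our description of the almost valid sentences is semantic rather than axiomatic. Nested conditionals would need a different argument, since the sets they define depend on the measure as well as on the interpretation.

## A. Detailed Proofs

### A.1 Proofs for Section 3

We use the standard representation of Carnap's measure. Put $\alpha=\lambda/n$. Draw independent gamma variables $G_v$ of shape $\alpha$, write $G_X=\sum_{v\in X}G_v$, and let $\mu(X)=G_X/G_V$. Then label the worlds independently according to $\mu$. The variable $G_X$ is gamma of shape $\alpha_X=\alpha|X|$.

**Lemma A.1.** *If $G$ is gamma of shape $s$, then $\ln G$ has a unimodal density bounded by $s$. Hence translating $\ln G$ by $t$ changes its law by at most $s|t|$ in total variation.*

*Proof.* The density $e^{sx-e^x}/\Gamma(s)$ is log-concave, with maximum $s\cdot s^se^{-s}/\Gamma(s+1)$. Also $\Gamma(s+1)\ge\int_s^\infty x^se^{-x}dx\ge s^se^{-s}$. For the last claim, a unimodal density bounded by $s$ has variation at most $2s$, so it is within $2s|t|$ of its translate in $L^1$. ∎

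**Proof of Theorem 3.1.** (a) We may assume that $X,Y,Z$ are nonempty. Let $A,B,C$ be their preimages and let $S=A\cup B\cup C$. The vector
$$(a,b,c)=(G_X,G_Y,G_Z)/G_{X\cup Y\cup Z}$$
is independent of the pair $(G_{X\cup Y\cup Z},G_V)$, and hence of $S$. Condition on $S$. Its worlds then fall independently into $A,B,C$ with probabilities $a,b,c$.

Call $E\subseteq S$ *low* if $S\setminus E\succ E$. Subsets of low sets are low, and the complement in $S$ of a low set is not low. In a violation, $B$ and $C$ are low, while $B\cup C$ and $B\cup A$ are not. Thus one of the following events occurs:

1. $c$ is the least of $a,b,c$, and $B$ is low but $B\cup C$ is not.
2. $b$ is the least, and $C$ is low but $C\cup B$ is not.
3. $a$ is the least, and $B$ is low but $B\cup A$ is not.

These have the same form, so we bound the first. Give the worlds of $S$ independent uniform marks $u_w\in(0,1)$, and let $E_t=\{w\in S:u_w\le t\}$. We can realize $B$ as $E_b$ and $B\cup C$ as $E_{b+c}$. Let $\xi$ be the supremum of the $t\in[0,1]$ for which $E_t$ is low, or 0 if there are none. It is independent of $(a,b,c)$, and the event implies $b\le\xi\le b+c$.

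Fix $\xi$, which we may take to be in $(0,1)$. Put $y=\xi/(1-\xi)$ and $\epsilon=c/\min(a,b)$. On the event we have $\epsilon\le1$ and $b/(a+c)\le y\le(b+c)/a$. Therefore
$$z:=\left|\ln\frac{G_Y}{y\,G_X}\right|\le\ln(1+\epsilon)\le\epsilon\le1 .$$
Given $G_X$ and $G_Y$, the condition $z\le\epsilon\le1$ confines $\ln G_Z$ to an interval of length $\ln(1/z)$. By Lemma A.1, the density of $z$ is at most $2\min(\alpha_X,\alpha_Y)$. So the first event has probability at most
$$2\min(\alpha_X,\alpha_Y)\,\alpha_Z\int_0^1\ln(1/z)\,dz=2\min(\alpha_X,\alpha_Y)\,\alpha_Z .$$
Adding the three bounds gives at most $2(\alpha_X\alpha_Y+\alpha_Y\alpha_Z+\alpha_Z\alpha_X)\le2\lambda^2/3$.

(b) As in the soundness proof of FH, each instance needs only one instance of A2. For AND and CM, take
$$A=[\![\phi\wedge\psi_1\wedge\psi_2]\!],\quad B=[\![\phi\wedge\psi_1\wedge\neg\psi_2]\!],\quad C=[\![\phi\wedge\neg\psi_1]\!].$$
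If $[\![\phi]\!]$ is null, both conclusions hold. Otherwise the premises give $A\cup B\succ C$ and $A\cup C\succ B$, and $A\succ B\cup C$ gives both conclusions.

For OR, take
$$A=[\![(\phi_1\vee\phi_2)\wedge\psi]\!],\quad B=[\![\phi_1\wedge\neg\psi]\!],\quad C=[\![\phi_2\wedge\neg\phi_1\wedge\neg\psi]\!].$$
If both antecedents are null, use A3. Otherwise the premises imply that $A$ is non-null, that $A\succ B$, and that $A\succ C$. The conclusion is $A\succ B\cup C$. ∎

**Lemma A.2.** *Enumerate $V$ as $v_0,\dots,v_{n-1}$ and fix $1\le m\le n$. Put $M=e^{1/\alpha}$ and $N=\lceil M^{m-1/2}\rceil$. With probability bounded away from 0 as $\lambda\to0$, the cell of $v_j$ is empty for all $j\ge m$, and has size within a factor $M^{1/3}$ of $NM^{-j}$ for all $j<m$.*

*Proof.* A gamma variable of shape $\alpha$ has the law of $G'u^{1/\alpha}$, where $G'$ is gamma of shape $1+\alpha$ and $u$ is independent and uniform. So the variables $-\log_MG_v$ converge in law to independent exponential variables. With probability bounded away from 0, therefore, $|\log_M(G_{v_0}/G_{v_j})-j|<1/4$ for every $j$. In that case
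$$M^{-j-1/4}/n\le\mu(v_j)\le M^{-j+1/4}.$$
The expected size of the cell of $v_j$ is then at least $M^{1/4}/n$ for $j<m$, and at most $2M^{-1/4}$ for $j\ge m$. Now apply the inequalities of Chebyshev and Markov. ∎

**Proof of Theorem 3.3.** If $\theta$ is false, some step of the derivation has true premises and a false conclusion. So (a) follows from Theorem 3.1. For (b), take a sequence $v_0,\dots,v_{m-1}$ satisfying $\Delta$ but not $d$, and apply Lemma A.2. On its event, for small $\lambda$, each of the first $m$ cells is larger than all later cells together, and the other cells are empty. The uniform probability then satisfies the same defaults as the sequence. ∎

### A.2 Proofs for Section 4

Let $V=\{0,\dots,n-1\}$ and $T_j=\{j,\dots,n-1\}$. The sets with $\tau(X)=\sigma$ have a least member $X_\sigma^-$ and a greatest member $X_\sigma^+$. For $1\le i\le n-1$, these are
$$X_{-i}^-=\{i\},\quad X_{-i}^+=T_i,\qquad X_i^-=V\setminus T_i,\quad X_i^+=V\setminus\{i\}.$$
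If $X,Y$ are disjoint and nonempty and $\kappa(X)<\kappa(Y)$, the *type* of $(X,Y)$ is $(\sigma,j)=(\tau(X),\kappa(Y))$. The possible types are those with $1\le j\le n-1$, $\sigma\ne0$, and $-j<\sigma\le j$.

Each type has a *hard* comparison $X_\sigma^-\succ T_j$ and an *easy* comparison $X_\sigma^+\setminus\{j\}\succ\{j\}$, both of that type. By A1, the hard comparison implies every comparison of its type, and each of these implies the easy one.

We define three kinds of *defect at $j$* for a measure on $V$:

- **D1.** $j\le n-2$ and $T_{j+1}\succ\{j\}$.
- **D2.** For a type $(\sigma,j)$, the easy comparison holds and the hard one fails. Each such type counts as one defect.
- **D3.** $j\ge2$ and $\{1\}\succ\{j\}$, but not $\{0\}\succ\{j\}$.

**Lemma A.3.** *(a) If $(X,Y,Z)$ is a violation, there is a defect of kind D1 or D2 at $\min(Y\cup Z)$. (b) A measure without defects is graded.*

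*Proof.* (a) By symmetry, assume that $j=\min(Y\cup Z)$ lies in $Y$. If $\kappa(X)>j$, then $X\cup Z\succ Y$ yields D1. Otherwise $(X\cup Z,Y)$ and $(X,Y\cup Z)$ have the same type, since every element of $Z$ exceeds $j$. The first comparison holds and the second fails, which yields D2.

(b) The absence of D1 gives G1. The absence of D2 means that comparisons of the same type have the same truth value. For G2, we show that a true type stays true when we first increase $j$ and then increase $\sigma$. Increasing $j$ preserves the hard comparison. Increasing $\sigma$ through negative values preserves the easy comparison, and increasing it through positive values preserves the hard one. The step from $-1$ to $1$ is the absence of D3. ∎

**Proof of Theorem 4.2.** G1 and G2 exclude D1 and D2, so graded measures satisfy A2 by Lemma A.3(a).

Number the labels so that $G_0>G_1>\cdots$, and put $\ell_i=\ln(G_0/G_i)$. By Lemma A.3(b), it suffices to show that each defect has probability $O(\alpha)$, with constants depending only on $n$. We use the fact that for fixed distinct labels $u,v$, the variable $\ln(G_u/G_v)$ has density at most $\alpha$.

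*D1.* Condition on the $G_v$, and let $k=\lfloor\mu(j)/\mu(T_{j+1})\rfloor$. By randomly subdividing cell $j$, choose $k$ disjoint subsets of it, each containing a given world with probability $\mu(T_{j+1})$. These sets and $\pi^{-1}T_{j+1}$ are exchangeable, and at most one of the $k+1$ is more plausible than all the others. So D1 has conditional probability at most $1/(k+1)\le nG_{j+1}/G_j$. The expectation of this is at most
$$n\sum_{u\ne v}\mathrm E\,e^{-|\ln(G_u/G_v)|}=O(\alpha).$$

*D2.* Using independent uniform marks on $W$, define
$$g(a,b)=\Pr\big(\mathrm{Pl}\{w:u_w>1-a\}>\mathrm{Pl}\{w:u_w\le b\}\big).$$
By A1, $g$ is nondecreasing in $a$ and nonincreasing in $b$. Given the $G_v$, a comparison $X\succ Y$ between disjoint sets of labels has probability $g(\mu(X),\mu(Y))$. Let $h$ be $g$ expressed in the coordinates $\ln(a/(1-a))$ and $\ln(b/(1-b))$. Put $c=\ln(2n)$ and
$$\omega(x,y)=h(x+c,y-c)-h(x-c,y+c)\ge0 .$$
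If $\tau(X)=\pm i$, then $\ln(G_X/G_{V\setminus X})$ is within $\ln n$ of $\pm\ell_i$. So a defect of type $(\pm i,j)$ has conditional probability at most $\omega(\pm\ell_i,-\ell_j)$.

Since $\omega\ge0$, we can bound its expectation by summing over the fixed labels $u,v,v'$ that might occupy positions $0,i,j$. For fixed labels, put $x=\pm\ln(G_u/G_v)$ and $y=\ln(G_{v'}/G_u)$. If $v\ne v'$, translating each of $\ln G_v$ and $\ln G_{v'}$ by $2c$ in the appropriate direction turns $(x,y)$ into $(x+2c,y-2c)$. If $v=v'$, the sign is positive, since $(-j,j)$ is not a type, and a single translation does the same. As $0\le h\le1$, Lemma A.1 gives $\mathrm E\,\omega(x,y)\le4c\alpha$.

*D3.* The event $G_0<2G_1$ has probability $O(\alpha)$. Outside it, form $A'$ by keeping each world of cell 0 with probability $G_1/G_0$. Write $A_i$ for cell $i$. If D3 occurs at $j$, then $A'\cup A_1\succ A_j$, but not $A'\succ A_j$. This has conditional probability
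$$g(2\mu(1),\mu(j))-g(\mu(1),\mu(j))\le\omega(-\ell_1,-\ell_j),$$
because $2G_1/(G_V-2G_1)\le4G_1/G_0$ and $c\ge\ln4$. We have just bounded the expectation of the right side. ∎

**Proof of Theorem 4.3.** Suppose that $\theta$ holds in all graded structures and that $\mathrm{Pl}$ satisfies A3. By Theorem 4.2, it suffices to show that $\theta$ holds whenever $\mathrm{Pl}_\pi$ is graded. In that case $\mathrm{Pl}_\pi$ is qualitative.

Let $Z$ be the set of null labels. By A3, $Z$ is null and $V\setminus Z$ is not, so $0\notin Z$ by G1. If $X\succ Y$, then $X\setminus Z$ is non-null, and A2 applied to $(X\setminus Z,Y\setminus Z,Z)$ gives $X\setminus Z\succ Y\cup Z$. Thus the truth of a comparison does not depend on where the elements of $Z$ are placed. Merging $Z$ into label 0 therefore gives a regular measure on $V\setminus Z$ that satisfies the same defaults. It is graded, since the merging preserves the order of two-sided ranks. So $\theta$ holds.

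Conversely, let $\theta$ fail in a graded structure on $v_0,\dots,v_{m-1}$, with comparison relation $\succ'$. Take $M$ and $N$ from Lemma A.2. For $A\subseteq W$, let $\rho(A)$ be $\log_M(|A|/|W\setminus A|)$ rounded to the nearest integer, with $\rho(\emptyset)=-\infty$ and $\rho(W)=\infty$. Write $B\sqsubset A$ if there are nonempty $X\succ'Y$ with $\rho(A)\ge\tau(X)$ and $\rho(B)\le\tau(Y)$.

By G1, $B\sqsubset A$ implies $\rho(B)<\rho(A)$. Also $\rho$ is monotone under inclusion. Hence "$B\subseteq A$ or $B\sqsubset A$" is a partial order on the subsets of $W$. The identity map into this order is a regular plausibility measure.

On the event of Lemma A.2, for small $\lambda$, we have $\rho(\pi^{-1}X)=\tau(X)$ for every nonempty proper subset $X$ of $\{v_0,\dots,v_{m-1}\}$. By G2, for disjoint nonempty $X$ and $Y$, we then have $\pi^{-1}X\succ\pi^{-1}Y$ exactly when $X\succ'Y$. Both measures are regular, so they satisfy the same defaults. Thus $\theta$ fails with probability bounded away from 0. ∎

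### A.3 Proofs for Section 5

Both positive results come from one construction.

**Lemma A.4.** *Let $K\ge4$ be even, $n\ge2$, and $N\ge K^{n-1}$. There is a distribution on surjections $\pi:W\to\{0,\dots,n-1\}$ such that, for every $\mathrm{Pl}$, the expected number of defects of $\mathrm{Pl}_\pi$ of kinds D1 and D2 is at most $14n/K$. A defect at 0 has probability at most $2/K$.*

*Proof.* Put $c_j=K^{n-1-j}$, $t_0=N$, and $t_n=0$. For $1\le j\le n-1$, choose $t_j$ independently and uniformly from $\{c_j+1,\dots,2c_j\}$. Order $W$ uniformly at random, and let $\pi^{-1}T_j$ consist of the last $t_j$ worlds. Since $t_j\ge(K/2)t_{j+1}$ and $t_{n-1}>0$, all cells are nonempty.

For $j\le n-2$, the last $t_j$ worlds contain $K/2$ exchangeable blocks of size $t_{j+1}$. One is $\pi^{-1}T_{j+1}$, and the rest lie in cell $j$. At most one block is more plausible than all the others, so D1 at $j$ has probability at most $2/K$. No other kind of defect occurs at 0.

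For D2, put $d_j=2c_{j+1}$ for $1\le j\le n-2$, and $d_{n-1}=0$. Then $t_{j+1}\le d_j\le2c_j/K$. Define the intervals
$$J_{-j}=[c_j-d_j,\,2c_j],\qquad J_j=N-J_{-j}.$$
As $K\ge4$, the $J_\sigma$ are arranged in increasing order of $\sigma$ and overlap at most in endpoints.

Let $g(a,b)$ now be the probability that the first $a$ worlds of the random order form a more plausible set than the last $b$. Again $g$ is nondecreasing in $a$ and nonincreasing in $b$. Let $o(\sigma,j)$ be the difference between its greatest and least values on the box $J_\sigma\times J_{-j}$.

Fix a type $(\sigma,j)$ and let $i=|\sigma|$. Put $x=t_i-d_i$ if $\sigma<0$, and $x=N-t_i$ if $\sigma>0$. Every set of two-sided rank $\sigma$ has a preimage of size in $[x,x+d_i]$. So the probability of a defect of this type is at most
$$\mathrm E\,g(x+d_i,\,t_j-d_j)-\mathrm E\,g(x,\,t_j).$$
Both random points lie in the box. Their laws differ by at most $4/K$ in total variation. Indeed, if $i\ne j$, we are translating two independent uniform variables, each by at most a $2/K$ fraction of its range. If $i=j$, then $\sigma=j$, and we are just replacing $t_j$ by $t_j-d_j$. Thus the defect has probability at most $(4/K)\,o(\sigma,j)$.

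The boxes form a grid with $2(n-1)$ columns and $n-1$ rows. Divide it into fewer than $3n$ diagonals, along each of which $\sigma$ advances to its next value and $j$ increases by one. The maximum of $g$ on a box is at most its minimum on the next box of the diagonal. So the numbers $o(\sigma,j)$ sum to at most 1 on each diagonal. The expected number of defects of kind D2 is therefore at most $12n/K$, and those of kind D1 add at most $2n/K$. ∎

For the negative results, given a locally finite set $P\subseteq(0,\infty)$, define
$$\mathrm{Pl}^P(\emptyset)=0,\qquad\mathrm{Pl}^P(A)=1+|P\cap(0,\ln|A|]|\quad\text{for }A\ne\emptyset .$$

**Lemma A.5.** *Let $A,B,C$ be pairwise disjoint, of sizes $a\ge b\ge c\ge1$. If $P$ meets $(\ln b,\ln(b+c)]$ and misses $(\ln(b+c),\ln a]$, then $(A,B,C)$ is a violation for $\mathrm{Pl}^P$.*

*Proof.* Both $A\cup B$ and $A\cup C$ have size at least $b+c$, so both are more plausible than $B$ and than $C$. But $\mathrm{Pl}^P(A)\le\mathrm{Pl}^P(B\cup C)$. ∎

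In the remaining arguments about a fixed partition, we list its cell sizes as $a_1\ge\dots\ge a_n$ and put $\gamma_j=\ln(a_j/a_{j+1})$. Note that $\sum_j\gamma_j\le\ln N$.

**Proof of Theorem 5.1.** For (a), use Lemmas A.3(a) and A.4, with $K$ the largest even integer not exceeding $\ln N$.

For (b), by merging cells we may assume that $n=\lceil(1+\epsilon)\ln N/\ln\ln N\rceil$. Fix $\eta>0$ with $1-2\eta>1/(1+\epsilon)$. For large $N$ we have $\ln N\le(1-2\eta)\,n\ln n$. Let $P$ be a Poisson process of rate $\nu=\eta^2/4$. We show that, uniformly over partitions, $\mathrm{Pl}^P$ has a violation among the unions of cells with probability $1-o(1)$. Averaging over $\pi$ then proves the claim.

The event in Lemma A.5 depends only on $P\cap(\ln b,\ln2a]$. Its probability is at least
$$\big(1-(1+c/b)^{-\nu}\big)(b/a)^\nu\ge\delta\,(c/b)(b/a)^\nu,$$
where $\delta>0$ depends only on $\nu$. Put $k=\lceil n^{\eta/4}\rceil$. There are two cases.

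Suppose first that $a_j\le2a_{j+k}$ for some $j$. Then at least $k$ cells have sizes in some interval $[x,2x]$. For each $i\ge0$ with $3\cdot4^i\le k$, form three disjoint unions of $4^i$ of these cells. Their sizes lie in $[4^ix,2\cdot4^ix]$, so the corresponding event has probability at least $\delta2^{-1-\nu}$. These events depend on the disjoint intervals $(\ln4^ix,\ln4^{i+1}x]$, and their number tends to infinity. So one occurs with probability $1-o(1)$.

Otherwise $a_j>2a_{j+k}$ for all $j\le n-k$. Call $j\in\{2,\dots,n-1\}$ *good* if
$$\gamma_j\le(1-\eta)\ln n\quad\text{and}\quad\gamma_{j-1}\le(2/\eta)\ln n.$$
At most $(1-\eta)n$ indices fail the first condition, and at most $\eta n/2$ fail the second. We can therefore choose $\Omega(n^{1-\eta/4})$ good indices at mutual distance greater than $k$. For each, the event for the cells $j-1,j,j+1$ has probability at least $\delta n^{-1+\eta/2}$. The intervals $(\ln a_j,\ln2a_{j-1}]$ for the chosen indices are disjoint, so the events are independent. Their probabilities sum to $\Omega(n^{\eta/4})$, and again one occurs with probability $1-o(1)$. ∎

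**Proof of Theorem 5.2.** We first show that, for every even $K\ge16r$,
$$Q_r(N)\ge(1-16r/K)\log_KN.\tag{1}$$
This is trivial if $N<K$. Otherwise apply Lemma A.4 with $m=\lfloor\log_KN\rfloor+1$ labels. Call a label *clean* if none of the $r$ measures has a defect of kind D1 or D2 there. Let $R$ be the number of clean labels if 0 is clean, and let $R=0$ otherwise. Then
$$\mathrm E\,R\ge m-14rm/K-2rm/K.$$
Choose an outcome attaining this bound. If the bound is positive, 0 is clean, and we merge all other labels that are not clean into 0. Every nonempty union of the resulting $R$ groups of labels has a clean least element. By Lemma A.3(a), none of the measures has a violation on this partition. This proves (1). Taking $K=64$ gives the lower bound in (a), and taking $K=2\lceil r\ln r\rceil$ gives the lower bound in (b).

For the upper bound in (a), order the subsets of $W$ by putting $B\le A$ if $B\subseteq A$ or $\sqrt2\,|B|\le|A|$. This is a partial order, and the identity map into it is a plausibility measure. Put $\beta=\sqrt2-1$, so that $1-2\beta=\beta^2$. A nonempty $E\subseteq S$ satisfies $S\setminus E\succ E$ exactly when $|E|\le\beta|S|$.

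Suppose that A2 holds on a partition. Let $S_j$ be the union of cells $j,\dots,n$, and let $j\le n-2$. If $a_{j+1}\le\beta|S_j|$, then each of the cells $j+1,\dots,n$ is low in $S_j$, in the sense of Appendix A.1. By A2 so is their union, and hence $|S_{j+1}|\le\beta|S_j|$. Otherwise $a_j\ge a_{j+1}>\beta|S_j|$, and hence $|S_{j+2}|<\beta^2|S_j|$. Starting at $j=1$ and advancing by one or two, we reach some $j\ge n-1$ with $1\le|S_j|\le\beta^{j-1}N$. Thus $n\le\log_{1+\sqrt2}N+2$.

For the upper bound in (b), put $D=2\ln r$. For $0\le k<r$, let $P_k$ consist of the positive numbers in $D(\mathbb Z+k/r)$. Together these sets contain every positive multiple of $D/r$. Suppose that all the measures $\mathrm{Pl}^{P_k}$ satisfy A2 on a partition, and let $2\le j\le n-1$.

If $\ln(1+a_{j+1}/a_j)\ge D/r$, then some $P_k$ meets $(\ln a_j,\ln(a_j+a_{j+1})]$. Points of $P_k$ are $D$ apart, so Lemma A.5 gives a violation unless $\gamma_{j-1}>D$. Hence, for every such $j$,
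$$\gamma_{j-1}>D\quad\text{or}\quad\gamma_j>\gamma^*:=-\ln(e^{D/r}-1).$$
Here $\gamma^*=(1+o(1))\ln r$, and $0<\gamma^*\le D/2$ for large $r$. Charge $\gamma^*$ to a gap that witnesses this disjunction for $j$. Each gap is charged at most twice, and twice only if it exceeds $2\gamma^*$. So $(n-2)\gamma^*\le\ln N$, which is the required bound. ∎
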